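# Learning the Competitive Price Without Identifying the Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rontogiannis, Artola Velasco and Gomez Rodriguez recently proposed a platform that buys language model inference through repeated reverse second-price auctions while learning the providers' qualities. Their main theorem states that the average payment approaches the second-lowest mean cost among qualified providers. However, its proof bounds the payment from each side separately, distinguishes who wins the auction, and controls how suboptimal the winner can be. In this work, we remove these three steps. The payment is the second smallest entry of a perturbed cost vector, capped at the maximum cost, and one application of the stability of order statistics bounds its error. We obtain the theorem under the same hypotheses and from the same time onward, with a constant 4 in place of 6. The argument does not use optimism of the bids, so it also covers Bayesian bidders with no change to the mechanism. We include short proofs of the accompanying incentive and routing theorems. The only external inequality we use is Hoeffding's.

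## 1 Introduction

A user who sends many similar queries to language model providers would like to pay a competitive price for answers of adequate quality. Rontogiannis, Artola Velasco and Gomez Rodriguez [1] showed that this is possible even when nobody knows the costs or the qualities at the outset. Their platform screens providers with confidence bounds and runs a second-price auction among those that remain. Their main result [1, Theorem 4] bounds the average distance between the payment and the second-lowest mean cost of a qualified provider.

However, their proof reaches the price by way of the allocation. It first shows that the adjusted bids are optimistic, meaning that they underestimate the mean costs. It then deduces that a suboptimal winner is nearly optimal. Finally, it proves an upper and a lower bound on the payment, each split into two cases according to the winner. In all, it draws on twelve auxiliary lemmas.

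A small example suggests that the winner is irrelevant. Suppose three providers have costs 0.20, 0.21 and 0.50, and each bid is off by at most 0.02. Either of the first two may win. In both events, the second-lowest bid is within 0.02 of 0.21.

In this work, we turn this observation into a proof. The platform's exploration bonuses can be absorbed into the bids, after which a single deterministic inequality controls the payment on both sides (Proposition 1). This inequality replaces the five lemmas on bids, winners and payments in the original proof. What remains is a union bound, one evaluation of the confidence radius, and a sum. We also prove the incentive and routing theorems of [1], so that our Theorems 2, 3 and 4 contain the theorems with the same numbers there. No result of [1] is used in the proofs.

**Further related work.** The closest work is [1], to which the model, the mechanism and the three theorems are due. We know of no other proof of these theorems. Related procurement mechanisms have been studied with bandit learning [2] and for language model routing [3].

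The platform also belongs to a line of work on mechanisms for agents who learn their values from experience [4, 5]. In particular, Kandasamy et al. [5] combine optimism with forced exploration to approximate VCG outcomes and prices, with regret of order $T^{2/3}$ up to logarithmic factors.

On the technical side, all our tools are classical. It is folklore that order statistics are 1-Lipschitz in the maximum norm. Writing payments through the second-best score is standard, for example in learning for pay-per-click auctions [6, 7]. Our contribution is to apply the Lipschitz property to a vector for which it yields the whole per-auction analysis of the price. The incentive argument is Vickrey's [8], and the routing argument is the usual count for upper confidence bound algorithms [9]. Both appear in [1], from which we also keep the concentration event and the final division of the steps into three groups.

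## 2 A Second-Price Platform with Unknown Costs and Qualities

In this section, we recall the model of [1]. There are $N$ providers, and one of them, $I_t$, serves the query at step $t=1,2,\dots$. Serving a query produces a cost in $[0,c_{\max}]$ and a score in $[0,1]$. For provider $j$, this pair has law $\theta_j$, with mean cost $\bar c_j$ and mean score $q_j$. Queries are i.i.d., and the selection does not depend on the current query. We may therefore draw an i.i.d. sequence from each $\theta_j$ in advance and reveal its $m$-th term at the $m$-th selection of $j$ (see [10, Section 4.6]).

The set of *qualified* providers, $\mathcal Q=\{j:q_j\ge q_{\min}\}$, has at least two members. The platform fixes $\delta,\alpha\in(0,1)$ and $k>0$, and uses the functions

$$
\beta(x)=\sqrt{\frac1{2x}\ln\frac{2\pi^2Nx^2}{3\delta}}\quad(x\ge1),\qquad g(t)=k\Big(\frac tN\Big)^{\alpha}.
$$

In the first $N$ steps, each provider is selected once and paid $c_{\max}$. For $t>N$, let $m_{j,t}$ be the number of selections of $j$ before step $t$. Let $\hat c_{j,t}$ and $\hat q_{j,t}$ be its average cost and score over those selections, and write $\beta_{j,t}=\beta(m_{j,t})$. The *eligible* providers are

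$$
\hat{\mathcal Q}_t=\{j:\hat q_{j,t}+\beta_{j,t}\ge q_{\min}\}.
$$

Each provider submits a bid $b_{j,t}\in[0,c_{\max}]$. The selection and the payment $\pi_t$ are then determined as follows.

- If no provider is eligible, $I_t$ is uniform among all providers and $\pi_t=c_{\max}$.
- If some eligible provider has $m_{j,t}<g(t)$, the step is an *exploration step*. Then $I_t$ is uniform among such providers and $\pi_t=c_{\max}$.
- Otherwise, the step is an *auction*. The winner $I_t$ minimizes $b_{j,t}-c_{\max}\beta_{j,t}$ over $\hat{\mathcal Q}_t$, with ties broken at random. It receives $\pi_t=\min\{P_{I_t,t},c_{\max}\}$, where

$$
P_{i,t}=c_{\max}\beta_{i,t}+\min_{j\in\hat{\mathcal Q}_t\setminus\{i\}}\big(b_{j,t}-c_{\max}\beta_{j,t}\big),\qquad\min\emptyset=+\infty. \tag{1}
$$

## 3 Reading the Payment as an Order Statistic

In this section, we examine a single auction. For a vector $v$ with at least two entries, let $v_{(2)}$ denote its second smallest entry, counted with multiplicity. The next proposition is the key step. All proofs are in the appendices.

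**Proposition 1.** *Consider an auction $t$ with at least two eligible providers and arbitrary bids. Then $\pi_t\ge0$ and, for every $v\in[0,c_{\max}]^{\hat{\mathcal Q}_t}$,*

$$
|\pi_t-v_{(2)}|\le\max_{j\in\hat{\mathcal Q}_t}|b_{j,t}-v_j|+c_{\max}\max_{j\in\hat{\mathcal Q}_t}\beta_{j,t}. \tag{2}
$$

In words, the error in the price is at most the largest error in a bid plus the largest bonus. The inequality involves neither probability nor the identity of the winner.

We will apply it to the vector of mean costs, which is useful because providers have reason to bid their cost estimates. A strategy $\sigma_i$ chooses provider $i$'s bid at each step from the costs and scores it has observed. Let $\sigma_i^*$ be the strategy $b_{i,t}=\hat c_{i,t}$. Given the other providers' strategies and the full history $H_t$ before a step $t>N$, the estimated utility of $i$ and its worst-case value are

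$$
U(\sigma_i;\boldsymbol\theta_{-i},T)=\mathbb E\Big[\sum_{s=t}^T(\pi_s-\hat c_{i,s})\mathbf 1\{I_s=i\}\,\Big|\,H_t\Big],\qquad
\underline U(\sigma_i)=\inf_{T\ge t,\ \boldsymbol\theta_{-i}}U(\sigma_i;\boldsymbol\theta_{-i},T).
$$

**Theorem 2.** *For every provider $i$, all strategies of the other providers, and every history $H_t$ with $t>N$:*

*i) $U(\sigma_i^*;\boldsymbol\theta_{-i},T)\ge0$ for all $T\ge t$ and all $\boldsymbol\theta_{-i}$;*

*ii) $\underline U(\sigma_i^*)\ge\underline U(\sigma_i)$ for every strategy $\sigma_i$;*

*iii) this inequality is strict if step $t$ is an auction, $i$ is eligible, and $P_{i,t}$ lies strictly between the bids of $\sigma_i^*$ and $\sigma_i$ at step $t$.*

In particular, the profile $\boldsymbol\sigma^*=(\sigma_1^*,\dots,\sigma_N^*)$ is an equilibrium for the worst-case estimated utilities.

## 4 Reaching the Competitive Price

In this section, we state the guarantees for the user under $\boldsymbol\sigma^*$. Let $i^*$ be the qualified provider with the lowest mean cost, assumed unique. Set $\varepsilon_j=q_{\min}-q_j$ for $j\notin\mathcal Q$ and $\Delta_j=\bar c_j-\bar c_{i^*}$ for $j\in\mathcal Q\setminus\{i^*\}$. The numbers $\varepsilon_j$ and $\Delta_j/c_{\max}$ lie in $(0,1]$. For $x$ in this interval, let

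$$
M(x)=\Big\lceil\frac4{x^2}\ln\frac{57N}{\delta x^4}\Big\rceil .
$$

We start with the routing guarantee.

**Theorem 3.** *Under $\boldsymbol\sigma^*$, with probability at least $1-\delta$, simultaneously for all $T\ge N$,*

$$
\sum_{t=1}^T\mathbf 1\{I_t\ne i^*\}\le N-1+\sum_{j\notin\mathcal Q}M(\varepsilon_j)+\sum_{j\in\mathcal Q\setminus\{i^*\}}\max\Big\{M\Big(\frac{\Delta_j}{c_{\max}}\Big),\,k\Big(\frac TN\Big)^\alpha\Big\}. \tag{3}
$$

The right-hand side is $O(T^\alpha)$, so the share of queries served by $i^*$ tends to one.

Next, we state the main theorem. The competitive price $\bar c_{(2)}=\min_{j\in\mathcal Q\setminus\{i^*\}}\bar c_j$ is the second smallest entry of $(\bar c_j)_{j\in\mathcal Q}$. Let

$$
\bar M=\max\big(\{1\}\cup\{M(\varepsilon_j):j\notin\mathcal Q\}\big),\qquad T_0=N\max\{1,(\bar M/k)^{1/\alpha}\}.
$$

**Theorem 4.** *Under $\boldsymbol\sigma^*$, with probability at least $1-\delta$, simultaneously for all $T\ge T_0$,*

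$$
\frac1T\sum_{t=1}^T|\pi_t-\bar c_{(2)}|\le\frac{T_0}{T}c_{\max}+k\Big(\frac NT\Big)^{1-\alpha}(c_{\max}-\bar c_{(2)})+\frac{4c_{\max}}{2-\alpha}\,\beta(g(T)), \tag{4}
$$

*where*

$$
\beta(g(T))=\sqrt{\frac1{2k}\Big(\frac NT\Big)^{\alpha}\ln\Big(\frac{2\pi^2Nk^2}{3\delta}\Big(\frac TN\Big)^{2\alpha}\Big)} .
$$

*On the same event, $\frac1T\sum_{t=1}^T\pi_t\to\bar c_{(2)}$ as $T\to\infty$.*

The three terms come from the steps up to $T_0$, the later exploration steps and the later auctions, respectively. The bound in [1] is the same with $6c_{\max}$ in place of $4c_{\max}$. In Appendix B, we extend (4) to other bidding rules.

## 5 Discussion and Limitations

In this section, we delimit what the new argument changes.

**Methodology.** The proof of Theorem 4 never refers to $i^*$, to the cost gaps or to the optimism of the adjusted bids, and it does not depend on Theorem 3. It therefore applies unchanged when several qualified providers tie for the lowest cost. The smaller constant is a side effect. It could also be extracted from an intermediate inequality in [1, Appendix E], which is proved there by cases on the winner.

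**Scope.** The new idea concerns the price theorem. Our proofs of Theorems 2 and 3 are shorter forms of the standard arguments already used in [1], and the count in Theorem 3 does rely on optimism. We retain the modeling assumptions of [1], including i.i.d. queries and the worst-case notion of utility.

## 6 Conclusions

We gave a short, self-contained proof of the price guarantee of [1], together with its incentive and routing guarantees. Once the bonuses are absorbed into the bids, the payment is a capped order statistic. Accurate bids from the qualified providers then give an accurate price, whichever of them wins.

## A Proofs

In all proofs, we choose the monetary unit so that $c_{\max}=1$. Let $\mathcal E$ be the event that

$$
|\hat q_{j,t}-q_j|\le\beta_{j,t}\quad\text{and}\quad|\hat c_{j,t}-\bar c_j|\le\beta_{j,t}\qquad\text{for all }j\text{ and all }t>N.
$$

Lemma 6 in Appendix C proves the facts we need about $\beta$ and $\mathcal E$. In particular, $\Pr(\mathcal E)\ge1-\delta$, and on $\mathcal E$ all qualified providers are always eligible. On $\mathcal E$, every step $t>N$ is thus an exploration step or an auction with at least two eligible providers.

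### A.1 Proof of Proposition 1

Let $i=I_t$, and define

$$
z_j=b_{j,t}-\beta_{j,t}+\beta_{i,t}\qquad(j\in\hat{\mathcal Q}_t).
$$

The winner minimizes $z$, so (1) reads

$$
P_{i,t}=\min_{j\ne i}z_j=z_{(2)}.
$$

Since $z_{(2)}\ge z_i=b_{i,t}\ge0$, we have $\pi_t\ge0$.

Let $\eta$ be the right-hand side of (2). The bonuses are nonnegative, so $|\beta_{i,t}-\beta_{j,t}|$ is at most the largest of them. Hence $|z_j-v_j|\le\eta$ for every eligible $j$. The map $z\mapsto z_{(2)}=\min_{j\ne l}\max\{z_j,z_l\}$ is nondecreasing in each entry and commutes with adding a constant to all entries. Therefore $|z_{(2)}-v_{(2)}|\le\eta$. Capping $z_{(2)}$ at $1\ge v_{(2)}$ does not increase its distance from $v_{(2)}$. ∎

### A.2 Proof of Theorem 2

Fix a step $s>N$ and the history before it. Let $G_s(b)$ be the conditional expectation of $(\pi_s-\hat c_{i,s})\mathbf 1\{I_s=i\}$ when $i$ bids $b$. It does not depend on $\boldsymbol\theta_{-i}$. If the step is not an auction, or $i$ is ineligible, then $G_s$ is a nonnegative constant.

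Otherwise, $G_s(b)=u\,w(b)$, where $u=\min\{P_{i,s},1\}-\hat c_{i,s}$ and $w(b)$ is the probability of winning. By (1), $w(b)=1$ for $b<P_{i,s}$ and $w(b)=0$ for $b>P_{i,s}$. If $u>0$, then $\hat c_{i,s}<P_{i,s}$. If $u<0$, then $\hat c_{i,s}>P_{i,s}$, because $\hat c_{i,s}\le1$. Thus

$$
G_s(\hat c_{i,s})=\max\{u,0\}\ge G_s(b).
$$

If $P_{i,s}$ lies strictly between $\hat c_{i,s}$ and $b$, then $P_{i,s}<1$, so $u\ne0$. Also $w(b)\ne w(\hat c_{i,s})$, so the inequality is strict.

Under $\sigma_i^*$, every step therefore contributes a nonnegative amount to $U$. This proves i) and shows that the infimum is attained at $T=t$, that is, $\underline U(\sigma_i^*)=G_t(\hat c_{i,t})$. If $\sigma_i$ bids $b$ at step $t$, taking $T=t$ gives $\underline U(\sigma_i)\le G_t(b)$. Claims ii) and iii) follow. ∎

### A.3 Proof of Theorem 3

Work on $\mathcal E$, and suppose that $j\ne i^*$ is selected at a step $N<t\le T$. Then $j$ is eligible. We claim that $m_{j,t}$ is less than the summand for $j$ in (3).

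If $j\notin\mathcal Q$, this is Lemma 6(d). If $j\in\mathcal Q$ and the step is an exploration step, then $m_{j,t}<g(t)\le g(T)$. If $j\in\mathcal Q$ wins an auction, then, since $i^*$ is eligible,

$$
\bar c_j-2\beta_{j,t}\le\hat c_{j,t}-\beta_{j,t}\le\hat c_{i^*,t}-\beta_{i^*,t}\le\bar c_{i^*}.
$$

So $\Delta_j\le2\beta_{j,t}$, and Lemma 6(b) gives $m_{j,t}<M(\Delta_j)$.

The $\ell$-th selection of $j$ after step $N$ has $m_{j,t}=\ell$, so the claim bounds the number of these selections. Summing over $j\ne i^*$ and adding their $N-1$ initial selections gives (3). ∎

### A.4 Proof of Theorem 4

Work on $\mathcal E$ and fix $T\ge T_0$. We split $\sum_{t\le T}|\pi_t-\bar c_{(2)}|$ into three parts.

*Steps $t\le T_0$.* By the payment rule and Proposition 1, every payment lies in $[0,1]$. These steps contribute at most $T_0$.

*Exploration steps $t>T_0$.* Here $1\le m_{I_t,t}<g(T)$, and no pair $(I_t,m_{I_t,t})$ occurs twice. There are thus at most $Ng(T)$ such steps, each contributing $1-\bar c_{(2)}$.

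*Auctions $t>T_0$.* Every eligible provider has $m_{j,t}\ge g(t)\ge g(T_0)\ge\bar M\ge1$. Lemma 6(d) then gives $\hat{\mathcal Q}_t=\mathcal Q$, and Lemma 6(a) gives

$$
|b_{j,t}-\bar c_j|\le\beta_{j,t}\le\beta(g(t))\qquad(j\in\mathcal Q). \tag{5}
$$

Apply Proposition 1 with $v=(\bar c_j)_{j\in\mathcal Q}$, and then use that $\sqrt x\,\beta(x)$ is increasing:

$$
|\pi_t-\bar c_{(2)}|\le2\beta(g(t))\le2\beta(g(T))\,(t/T)^{-\alpha/2}. \tag{6}
$$

These steps contribute at most

$$
2\beta(g(T))\sum_{t=1}^T(t/T)^{-\alpha/2}\le2\beta(g(T))\,T\int_0^1s^{-\alpha/2}\,ds=\frac{4T}{2-\alpha}\,\beta(g(T)).
$$

Adding the three parts and dividing by $T$ gives (4), since $Ng(T)/T=k(N/T)^{1-\alpha}$. The event $\mathcal E$ does not depend on $T$, and the right-hand side of (4) tends to zero. The limit follows. ∎

## B An additional guarantee

**Corollary 5.** *Suppose that, for some $\gamma,d\ge0$, the providers' strategies satisfy $|b_{j,t}-\hat c_{j,t}|\le\gamma c_{\max}\beta_{j,t}+d$ for all $j$ and all $t>N$. Then, with probability at least $1-\delta$, inequality (4) holds for all $T\ge T_0$ with $4c_{\max}$ replaced by $(4+2\gamma)c_{\max}$ and $d$ added to its right-hand side.*

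*Proof.* Proposition 1 and Lemma 6 hold for all strategies, so Appendix A.4 uses $\boldsymbol\sigma^*$ only in (5). We now have $|b_{j,t}-\bar c_j|\le(1+\gamma)\beta(g(t))+d$. The first bound in (6) becomes $(2+\gamma)\beta(g(t))+d$, and we sum as before. ∎

The case $\gamma=0$ gives the bound on the average absolute payment error under bounded deviations in [1, Appendix E]. The case $d=0$ covers the Bayesian estimators of [1, Appendix D]. There, the platform enlarges its bonuses by a factor $1+\gamma$ to preserve optimism, which requires a known bound on $\gamma$. Corollary 5 shows that the price guarantee needs neither the enlargement nor this knowledge.

## C Auxiliary lemma

We use Hoeffding's inequality [11]: the mean of $m$ i.i.d. random variables with values in $[0,1]$ differs from its expectation by more than $r>0$ with probability at most $2e^{-2mr^2}$.

**Lemma 6.** *The following hold for all bidding strategies.*

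*(a) On $[1,\infty)$, $\beta(x)$ is decreasing and $\sqrt x\,\beta(x)$ is increasing.*

*(b) If $0<x\le1$ and $m\ge M(x)$, then $2\beta(m)<x$.*

*(c) $\Pr(\mathcal E)\ge1-\delta$.*

*(d) On $\mathcal E$, for every $t>N$, we have $\mathcal Q\subseteq\hat{\mathcal Q}_t$, and every $j\in\hat{\mathcal Q}_t\setminus\mathcal Q$ has $m_{j,t}<M(\varepsilon_j)$.*

*Proof.* Put $a=\pi\sqrt{2N/(3\delta)}$, so that $\beta(x)^2=\ln(ax)/x$. Since $N\ge2$, we have $a>e$.

(a) The function $(\ln y)/y$ decreases for $y\ge e$, and $\ln y$ increases.

(b) Let $u=x^{-2}\sqrt{57N/\delta}>10$ and $m_0=8x^{-2}\ln u>1$, so that $M(x)=\lceil m_0\rceil$. Then

$$
am_0=8\pi\sqrt{2/171}\;u\ln u<3u\ln u<u^2 .
$$

By (a), $\beta(m)^2\le\beta(m_0)^2<2(\ln u)/m_0=x^2/4$.

(c) Apply Hoeffding's inequality with $r=\beta(m)$ to the first $m$ terms of each of the $2N$ cost and score sequences. A union bound gives

$$
\Pr(\mathcal E^c)\le2N\sum_{m\ge1}\frac2{(am)^2}=\frac{2\pi^2N}{3a^2}=\delta .
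$$

(d) On $\mathcal E$, we have $q_j\le\hat q_{j,t}+\beta_{j,t}\le q_j+2\beta_{j,t}$. The first inequality makes every qualified provider eligible. The second gives $\varepsilon_j\le2\beta_{j,t}$ for every eligible $j\notin\mathcal Q$, so $m_{j,t}<M(\varepsilon_j)$ by (b). ∎
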